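# Model Averaging by Chib's Method in Bayesian Classification of Multiclass Functional Data: A Sharp Threshold for Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ghosal (2018) classify multiclass functional data with finite random series priors. Their contraction rates concern the exact posterior distribution, whereas their algorithm weights the dimensions by Chib's estimate of the marginal likelihood. We find the contraction rate of the distribution computed in this way. We treat multinomial probit models (with known cut-points in the ordered case), normal priors on the coefficients, the two-block Gibbs sampler, and curves with independent sub-Gaussian scores. The spectrum of the design scales as $J^{-a}$ in dimension $J$, and the candidate dimensions extend beyond $n^{1/a}$.

The prior penalty per dimension has an explicit critical value, which tends to infinity as the Bayes error tends to zero. Above this value, the computed posterior adapts to the smoothness. Below it, the computed posterior contracts at exactly the slower rate $n^{-(a-1)/(2a)}$, even for a stationary chain, until the number of draws reaches $\exp(b^*n^{1/a})$. The constant $b^*$ is explicit and sharp. Evaluating Chib's formula at a random point restores the adaptive rate with one draw per dimension. We also obtain a negative result for the logistic model with a random-walk proposal.

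## 1. Introduction

Curves are often classified by a generalized linear model in which the curve enters through its inner product with a coefficient function. James (2002) and Müller and Stadtmüller (2005) developed such models. Cai and Yuan (2012) found the minimax rate of prediction in the linear case. Shen and Ghosal (2015) showed that a finite series with a random number of terms gives a prior that adapts to unknown smoothness. Li and Ghosal (2018) applied this prior to ordered probit, unordered probit and logistic models with several classes, and obtained posterior contraction rates. To avoid moves between dimensions, they run one Markov chain for each dimension and combine the chains by the marginal likelihood estimates of Chib (1995) and Chib and Jeliazkov (2001). Their rates concern the exact posterior distribution, which this algorithm only approximates.

Chib's method is a standard tool for comparing models; see the review by Friel and Wyse (2012). Marin and Robert (2009) examined it in a probit model with few covariates. It is known to fail in mixture models when the sampler misses some modes (Marin and Robert, 2008). Murray and Salakhutdinov (2009) discussed its bias in high-dimensional latent variable models. Qin and Hobert (2019) and Ascolani and Zanella (2025) bounded the mixing time of the probit sampler itself. Agapiou et al. (2017) and Chatterjee and Diaconis (2018) determined the cost of accurate importance sampling. Since Chib's estimate is the reciprocal of an importance sampling average, their results suggest a cost exponential in the dimension. This does not decide whether adaptation is lost, because model averaging can tolerate exponentially large errors in the weights. We know of no earlier upper or lower contraction rate for a posterior computed by Chib's method.

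In this paper, we study the distribution

$$
\hat\Pi=\frac{\sum_J p(J)\,\hat m_J\,\Pi_J}{\sum_J p(J)\,\hat m_J},\tag{1.1}
$$

where $p$ is the prior on the number $J$ of basis functions, $\Pi_J$ is the posterior given $J$, and $\hat m_J$ is Chib's estimate from $G$ draws. The curves have independent sub-Gaussian scores. The eigenvalues of the design scale as $J^{-a}$, and the approximation error is of order $J^{-r}$, where $1<a<2r+1$. The sum extends beyond $n^{1/a}$ and stops at $o(n)$. The prior charges a penalty $\kappa$ per dimension. These are conditions (A1)–(A4) below. For probit models with known cut-points, the results are as follows.

1. The exact posterior contracts at the rate $(\log n/n)^{r/(2r+1)}$. So does $\hat\Pi$ if $\kappa$ exceeds an explicit constant $\kappa^*$.
2. If $\kappa<\kappa^*$, there is a sharp threshold at $\log G=b^*n^{1/a}$. Above it, $\hat\Pi$ adapts. Below it, $\hat\Pi$ contracts at exactly the rate $n^{-(a-1)/(2a)}$, however smooth the coefficient function is.
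3. If Chib's formula is evaluated at a draw from the estimated posterior density, adaptation holds for every $G\ge1$ and every $\kappa>0$.

The constant $\kappa^*$ is large when the classes are well separated. For two classes, Brownian curves, their principal component basis and the geometric prior with parameter $1/2$, a Bayes error of at most $6\%$ already gives $\kappa<\kappa^*$. For Brownian curves and B-splines, the slow rate is $n^{-1/3}$. A Poisson prior has $\kappa=\infty$. Thus the choice between a geometric and a Poisson prior, which affects only a logarithm in the rates of Li and Ghosal, can change the rate of the computed posterior by a power of $n$.

The mechanism comes from the decaying spectrum of functional data. At a central point, Chib's formula overestimates the log marginal likelihood by an amount proportional to $J$. In small dimensions the Occam factor outweighs this error. At $J\asymp n^{1/a}$, the Occam factor is only a constant per coefficient, and the error can win. To compare the two constants, we expand the estimate up to $o(J)$ for every run length. The dependence on $G$ is that of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). The estimate in the third result is an importance sampling estimate of a known type (Lee and Robert, 2016), and the use of unbiasedness to exclude overestimation appears in Grosse, Ghahramani and Adams (2015). Our contribution in that part is the contraction theorem.

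Section 2 describes the models, and Section 3 the prior and the sampler. Section 4 derives the expansion of the estimated marginal likelihood. Section 5 gives the contraction rates. Section 6 applies them to principal component and B-spline bases.

## 2. Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in L_2[0,1]$ and $Y\in\{1,\dots,K\}$. For a square integrable $\beta:[0,1]\to\mathbb R^q$, put

$$
\pi_k(X)=\mathrm P(Y=k\mid X)=H_k(z),\qquad z=\int\beta(t)X(t)\,dt.\tag{2.1}
$$

A subscript $0$ marks true values. We write $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ may change between lines and do not depend on $n$, $J$ or $G$.

### 2.1 Multinomial Probit Models

Partition $\mathbb R^q$, up to a null set, into convex sets $\mathcal A_1,\dots,\mathcal A_K$ with nonempty interiors, none of which contains a line. Given $X$, let $W\sim\mathrm N_q(z,I)$, and set $Y=k$ when $W\in\mathcal A_k$.

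The ordered probit model with known cut-points has $q=1$, and the sets are intervals. The unordered probit model has $q=K-1$ and a known latent covariance $\Sigma$. Multiplication by $\Sigma^{-1/2}$ puts it in the present form, and the sets are simplicial cones.

Let $N_k(z)=-\nabla^2\log H_k(z)=I-\mathrm{Cov}(W\mid W\in\mathcal A_k)$. Then

$$
0\prec N_k(z)\preceq I,\qquad N_k\text{ is Lipschitz}.\tag{2.2}
$$

To see this, recall that a normal law with covariance $V$, restricted to a convex set, satisfies $\mathrm{Var}\,f\le\mathrm E(\nabla f^TV\nabla f)$ (Brascamp and Lieb, 1976). Hence $N_k\succeq0$. Exponential tilting only changes $z$, so the restricted law is sub-Gaussian about its mean with variance proxy 1. Its third cumulants are therefore bounded, which gives the Lipschitz property.

If $u^TN_k(z)u=0$ for a unit vector $u$, then $u^TW$ gives equality in the variance inequality. The Euler equation $\mathrm{Cov}(u^TW,f)=\mathrm E\,u^T\nabla f$ then holds for all smooth test functions. It makes $u^TW$ normal and independent of the orthogonal coordinates, so $\mathcal A_k$ contains a line. This proves strict positivity.

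The score $S_i=\nabla\log H_{Y_i}(z_{0i})$ equals $\mathrm E(W_i-z_{0i}\mid X_i,Y_i)$. Given $X_i$, it is centered and uniformly sub-Gaussian, with covariance $\mathcal I(z_{0i})$, where

$$
\mathcal I(z)=\sum_kH_k(z)N_k(z)=\sum_k\frac{\nabla H_k(z)\nabla H_k(z)^T}{H_k(z)}.
$$

We denote the eigenvalues of $\mathrm E\,\mathcal I(z_0)$ by $\iota_1,\dots,\iota_q\in(0,1)$. They are the fractions of the information in $W$ that $Y$ retains.

### 2.2 Multinomial Logistic Model

Here $q=K-1$ and $H_k(z)=e^{z_k}/\sum_le^{z_l}$, with $z_K=0$. Property (2.2) is immediate, and the score is bounded. This model is used only in Section 5.3.

### 2.3 Functional Covariate

**(A1)** $X=\sum_k\xi_ke_k$, where $\sum_k\|e_k\|_2^2<\infty$ and the $\xi_k$ are independent and uniformly sub-Gaussian, with mean 0 and variance 1.

This covers all centered Gaussian processes in $L_2$, and also bounded curves with independent uniformly bounded scores. Every $\mathbb R^q$-valued linear functional $f$ of $X$ is sub-Gaussian with norm at most $C(\mathrm E|f|^2)^{1/2}$. By the Cauchy–Schwarz inequality, the event $\{|z_0|>M\}$ contributes at most half of $\mathrm E|f|^2$ when $M$ is large. Hence, for any continuous positive definite matrix function $V$,

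$$
\mathrm E\{f^TV(z_0)f\}\ge c\,\mathrm E|f|^2.\tag{2.3}
$$

We use the metric of Li and Ghosal, $d^2(\pi,\pi_0)=\sum_k\mathrm E|\pi_k(X)-\pi_{0k}(X)|^2$, and the prediction distance $\rho^2(\beta,\beta_0)=\mathrm E|z-z_0|^2$. The first two derivatives of the $H_k$ are bounded. Taylor's formula and (2.3), with $V=\sum_k\nabla H_k\nabla H_k^T$, give

$$
c\rho-C\rho^2\le d\le C\rho.\tag{2.4}
$$

## 3. Finite Random Series Prior

For each $J$, let $\psi_J$ be a vector of $J$ basis functions. Put $\beta=\theta^T\psi_J$, where the $D=qJ$ entries of the $J\times q$ matrix $\theta$ are independent standard normal. A row covariance can be absorbed in $\psi_J$, so this includes the centered matrix normal priors of Li and Ghosal. The bases need not be nested.

Let $Z=\int\psi_JX$ and $\Gamma_J=\mathrm EZZ^T$. We impose the following conditions.

**(A2)** For some $a>1$, the empirical distribution $\nu_J$ of the eigenvalues of $J^a\Gamma_J$ converges weakly to a probability measure $\nu$ on $(0,\infty)$. Also, $\sup_J\int t^\gamma\,d\nu_J(t)<\infty$ for some $\gamma>0$.

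**(A3)** For some $r$ with $2r+1>a$, there are matrices $\theta_J^\circ$ such that

$$
\rho(\theta_J^{\circ T}\psi_J,\beta_0)\le CJ^{-r},\qquad \frac{|\theta_J^\circ|^2}{2J}\to\kappa_0\in[0,\infty),
$$

and $|(I+n\Gamma_J)^{-1/2}\theta_J^\circ|^2=o(J)$ whenever $J\to\infty$ and $J/n\to0$.

**(A4)** The prior on $J$ satisfies $-J^{-1}\log p(J)\to\kappa_1\in(0,\infty]$ and $-\log p(J)\le CJ\log(2J)$. The models used are $1\le J\le\bar J_n$, where $\bar J_n/n^{1/a}\to\infty$ and $\bar J_n/n\to0$.

Section 6 verifies (A2) and (A3) in two examples. The last part of (A3) is automatic when $\kappa_0=0$. The geometric prior with parameter $1/2$ has $\kappa_1=\log2$, and a Poisson prior has $\kappa_1=\infty$. We call $\kappa=\kappa_0+\kappa_1$ the penalty per dimension. Define

$$
J_n=\Big\lceil\Big(\frac n{\log n}\Big)^{\frac1{2r+1}}\Big\rceil,\quad
\epsilon_n=\Big(\frac{\log n}n\Big)^{\frac r{2r+1}},\quad
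L_n=n^{1/a},\quad
\delta_n=\Big(\frac{L_n}n\Big)^{1/2}.\tag{3.1}
$$

Then $n\epsilon_n^2\asymp J_n\log n\asymp nJ_n^{-2r}$, which is smaller than $L_n$ by a power of $n$.

Fix $J$. Let $\ell(\theta)$ be the log likelihood, $\ell_0$ the log likelihood at $\beta_0$, and $\hat\theta$ the posterior mode. Let $\mathbf Z$ be the $n\times J$ design matrix and $\Omega=I+\mathbf Z^T\mathbf Z$. A $J\times J$ matrix acts on $\mathbb R^D$ by acting on each column of $\theta$. In the coordinates $x=\Omega^{1/2}(\theta-\hat\theta)$, the density of $\Pi_J$ is proportional to $e^{-F(x)}$, where by (2.2)

$$
F(0)=0,\qquad\nabla F(0)=0,\qquad\Omega^{-1}\preceq\nabla^2F\preceq I.\tag{3.2}
$$

In a probit model, the sampler of Albert and Chib (1993) alternates between $\theta$ and the $n\times q$ matrix $\mathbf W$ of latent variables. Given $\mathbf W$, the columns of $\theta$ are independent normal with covariance $\Omega^{-1}$, and $\theta$ has mean $\Omega^{-1}\mathbf Z^T\mathbf W$. Thus

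$$
x=\mu+\zeta,\qquad\mu=\Omega^{-1/2}\mathbf Z^T\mathbf W-\Omega^{1/2}\hat\theta,\tag{3.3}
$$

where $\zeta\sim\mathrm N_D(0,I)$ is independent of $\mathbf W$. We take the chain to be stationary and use $G=G_n$ draws in each model.

**Lemma 1.** *In a probit model, the following hold for any data.*

*(a) If a set of values of $\mathbf W$ has posterior probability $p_*$, the fraction of the $G$ draws in that set has variance at most $2\|\Omega\|_{\rm op}\,p_*/G$.*

*(b) The vectors $x^{(g+1)}-x^{(g)}+\nabla F(x^{(g)})$ are martingale differences, conditionally sub-Gaussian with variance proxy 2.*

*Proof.* The posterior of $\mathbf W$ is a normal law, whose columns have covariance $I+\mathbf Z\mathbf Z^T$, restricted to a convex set. Under the unrestricted law, $\mu$ has covariance $\Omega-I$. For bounded $f$, put $\bar f(\mu)=\mathrm E_\zeta f(\mu+\zeta)$. Bessel's inequality gives $|\nabla\bar f|^2=|\mathrm E_\zeta(f\zeta)|^2\le\mathrm{Var}(f\mid\mathbf W)$. By the Brascamp–Lieb inequality,

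$$
\mathrm{Var}\,\mathrm E(f\mid\mathbf W)\le(\|\Omega\|_{\rm op}-1)\,\mathrm E\,\mathrm{Var}(f\mid\mathbf W).
$$

The squared maximal correlation of $\theta$ and $\mathbf W$ is therefore at most $1-\|\Omega\|_{\rm op}^{-1}$. This quantity equals the norm of either marginal transition operator on centered functions (Liu, Wong and Kong, 1994). Summing the autocovariances gives (a).

For (b), the identity $\mathrm E(W_i\mid\theta,Y_i)=z_i+\nabla\log H_{Y_i}(z_i)$ gives the conditional mean. The conditional law of $\mathbf W$ has variance proxy 1, and $\|\Omega^{-1/2}\mathbf Z^T\|_{\rm op}\le1$. The independent vector $\zeta$ adds 1 to the proxy. ∎

**Remark 1.** Bounds like (a) appear in Ascolani and Zanella (2025). They also show that stationarity is only a convenience. By (3.2), the initial law $x\sim\mathrm N_D(0,I)$ has density at most $(\det\Omega)^{q/2}$ with respect to $\Pi_J$. After $\lceil\|\Omega\|_{\rm op}(q\log\det\Omega+2\log n)\rceil$ steps, the whole subsequent path is within $n^{-2}$ of a stationary path in total variation. Our asymptotic results for probit models therefore hold after a burn-in of polynomial length.

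## 4. Marginal Likelihood and Model Averaging

Let $\phi$ be the prior density of $\theta$, and let $m_J=\int e^{\ell(\theta)}\phi(\theta)\,d\theta$. In a probit model, Chib's estimate is

$$
\hat m_J=\frac{e^{\ell(\theta^*)}\phi(\theta^*)}{\hat p_J(\theta^*)},\qquad
\hat p_J(\theta)=\frac1G\sum_{g=1}^Gp_J(\theta\mid\mathbf W^{(g)}),\tag{4.1}
$$

where $p_J(\cdot\mid\mathbf W)$ is the normal conditional density. The anchor $\theta^*$ is either the posterior mode, with any $G\ge1$, or the average of the draws, with $G\to\infty$. Li and Ghosal use the average. The computed posterior $\hat\Pi$ is (1.1), summed over $J\le\bar J_n$. The exact posterior $\Pi$ is the same expression with $m_J$ in place of $\hat m_J$.

Put

$$
U_J=\ell(\hat\theta)-\ell_0-\tfrac12|\hat\theta|^2,\qquad T_J=U_J-\tfrac q2\log\det\Omega.\tag{4.2}
$$

If $x^*$ corresponds to $\theta^*$, then

$$
\begin{aligned}
\log m_J&=\ell_0+T_J+\log\Big\{(2\pi)^{-D/2}\int e^{-F(x)}dx\Big\},\\
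\log\hat m_J&=\ell_0+T_J-F(x^*)-\log\Big\{\frac1G\sum_ge^{-|\mu^{(g)}-x^*|^2/2}\Big\}.
\end{aligned}\tag{4.3}
$$

Conditions (A1)–(A4) are in force throughout this section. "With high probability" means with probability tending to one over the data and the simulation, simultaneously for all $J$ in the stated range.

### 4.1 Bounds for All Dimensions

Let $\mathcal V_J$ be the space of $\mathbb R^q$-valued variables whose coordinates are linear combinations of those of $Z$ and $z_0$. Its dimension is at most $q(J+q)$. For $f\in\mathcal V_J$, write $f_i$ for its value at $X_i$, and put $\|f\|^2=n\mathrm E|f|^2$.

**Lemma 2.** *In the probit and logistic models, there is a sequence $\eta_n\to0$ such that, with high probability, for $J\le\bar J_n$, $f\in\mathcal V_J$ and $B\subset\{1,\dots,n\}$,*

$$
\Big|\sum_if_i^TV_if_i-n\mathrm E(f_1^TV_1f_1)\Big|\le\eta_n\|f\|^2,\tag{4.4}
$$

$$
\sum_{i\in B}|f_i|^2\le\big(C\sqrt{|B|/n}+\eta_n\big)\|f\|^2,\tag{4.5}
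$$

$$
\Big|\sum_iS_i^Tf_i\Big|\le C\sqrt{J+\log n}\,\|f\|.\tag{4.6}
$$

*In (4.4), $V_i$ is any one of $I$, $N_{Y_i}(z_{0i})$ and $\mathcal I(z_{0i})$.*

*Proof.* These are linear and quadratic forms in $f$, so it suffices to bound them on a $1/4$-net of the unit sphere, which has $e^{CJ}$ points (Vershynin, 2018, Section 4.4). The summands in (4.4) are sub-exponential. Bernstein's inequality gives (4.4) with $\eta_n=C\{(\bar J_n+\log n)/n\}^{1/2}$, outside an event of probability $O(n^{-2})$ for each $J$.

For fixed $B$, the same argument bounds the left side of (4.5) by $C(|B|+J+t)\|f\|^2/n$, with probability at least $1-2e^{-t}$. Take $t=|B|\log(en/|B|)+3\log n$ and sum over $B$. Finally, given the curves, $\sum_iS_i^Tf_i$ is sub-Gaussian with proxy $C\sum_i|f_i|^2$. This and (4.4) give (4.6). ∎

By (4.4) and (A2), $\|\Omega\|_{\rm op}\le n^C$ and $\|(\theta-\hat\theta)^TZ\|\le2|x|$. Let $\hat\Delta_J=\hat\theta^TZ-z_0$.

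**Lemma 3.** *In the probit and logistic models, with high probability, for $J\le\bar J_n$ and $t\ge0$,*

$$
-C(J+\log n+nJ^{-2r})\le U_J\le C(J+\log n)-c\|\hat\Delta_J\|^2,\tag{4.7}
$$

$$
\int_{|x|\ge t}e^{-F(x)}dx\le\exp\{CJ-c\min(t^2,t\sqrt n)\}.\tag{4.8}
$$

*In the probit models, also*

$$
|\log m_J-\ell_0-T_J|+|\log\hat m_J-\ell_0-T_J|\le C(J+\log n).\tag{4.9}
$$

*Proof.* Let $\Delta\in\mathcal V_J$ satisfy $\|\Delta\|\le M\sqrt n$. By (4.4), all but an arbitrarily small fixed fraction of the points $z_{0i}+\Delta_i$ lie in a fixed compact set. Properties (2.2), (4.4) and (4.5) then give

$$
\sum_if_i^TN_{Y_i}(z_{0i}+\Delta_i)f_i\ge2c_M\|f\|^2,\qquad f\in\mathcal V_J.
$$

Hence the log likelihood ratio of $z_0+\Delta$ to $z_0$ is at most $C\sqrt{J+\log n}\,\|\Delta\|-c_M\|\Delta\|^2$. By concavity, it is at most $-c\sqrt n\,\|\Delta\|$ when $\|\Delta\|\ge\sqrt n$.

For every $\Delta$, the same ratio is at least $-C\sqrt{J+\log n}\,\|\Delta\|-\|\Delta\|^2$. Evaluating at $\theta_J^\circ$ gives the lower bound in (4.7). In particular $U_J\ge-Cn$, so $\|\hat\Delta_J\|\le C\sqrt n$, and the upper bound follows.

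The displayed inequality now gives $\nabla^2F\succeq cI$ on $\{|x|\le\sqrt n\}$. By convexity, $F(x)\ge c\min(|x|^2,\sqrt n\,|x|)$ everywhere. Since $D=o(n)$, we get $\int e^{-F/2}\le e^{CJ}$, and (4.8) follows.

By (3.2), $\int e^{-F}\ge(2\pi)^{D/2}$. This proves the bound for $m_J$. Together with (4.8), it also gives the posterior moment bound

$$
(\mathrm E|x|^k)^{2/k}\le C(J+\log n),\qquad 2\le k=O(\log n).\tag{4.10}
$$

Jensen's and Minkowski's inequalities extend (4.10) to $\mu=\mathrm E(x\mid\mathbf W)$, to $x^*$, and to $(G^{-1}\sum_g|\mu^{(g)}|^2)^{1/2}$. Markov's inequality with $k=\lceil2\log n\rceil$ yields

$$
|x^*|^2+G^{-1}\sum_g|\mu^{(g)}|^2\le C(J+\log n)
$$

with conditional probability $1-O(n^{-2})$. The logarithm of the average in (4.3) lies between $-(2G)^{-1}\sum_g|\mu^{(g)}-x^*|^2$ and $0$. Also $0\le F(x^*)\le|x^*|^2/2$. This proves (4.9). ∎

### 4.2 Expansion for Large Dimensions

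Let $\underline J_n/n^{1/(2r+1)}\to\infty$. In this subsection, remainders are uniform over $\underline J_n\le J\le\bar J_n$. Let $\lambda_1,\dots,\lambda_J$ be the eigenvalues of $n\Gamma_J$, and put

$$
v_{jl}=\frac{(1-\iota_l)\lambda_j}{1+\iota_l\lambda_j}.
$$

These numbers are nonnegative and uniformly bounded.

**Lemma 4.** *With high probability,*

$$
T_J=-\kappa_0J+\frac12\sum_{j,l}\Big\{\frac{\iota_l\lambda_j}{1+\iota_l\lambda_j}-\log(1+\lambda_j)\Big\}+o(J).\tag{4.11}
$$

*Moreover, there is a symmetric matrix $\mathsf H$, with $cI\preceq\mathsf H\preceq I$, such that for every fixed $M$,*

$$
\sup_{|x|\le M\sqrt J}|\nabla F(x)-\mathsf Hx|=o(\sqrt J).\tag{4.12}
$$

*Suitably ordered, the eigenvalues of $\mathsf H$ differ from the numbers $(1+v_{jl})^{-1}$ by a vector of bounded Euclidean norm.*

*Proof.* Put $\Omega_0=I+n\Gamma_J$ and $y=\Omega_0^{1/2}(\theta-\theta_J^\circ)$. Let $U(y)=\ell(\theta)-\ell_0-|\theta|^2/2$ and $\Delta=\theta^TZ-z_0$. At $y=0$ we have $\|\Delta\|^2\le CnJ^{-2r}=o(J)$. Hence $U(0)=-\kappa_0J+o(J)$.

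Let $|y|\le M\sqrt J$, so that $\|\Delta\|^2=O(J)$. By (2.2),

$$
\nabla\log H_{Y_i}(z_{0i}+\Delta_i)=S_i-N_{Y_i}(z_{0i})\Delta_i+R_i,\qquad|R_i|\le C\min(|\Delta_i|^2,|\Delta_i|).
$$

For fixed $\varepsilon>0$, only $O(J/\varepsilon^2)=o(n)$ indices have $|\Delta_i|>\varepsilon$. By (4.5), they contribute $o(J)$ to $\sum_i|R_i|^2$. The other indices contribute $O(\varepsilon^2J)$. Thus $\sum_i|R_i|^2=o(J)$.

For $w\in\mathbb R^{J\times q}$, let $f^w=w^T\Omega_0^{-1/2}Z$, so that $\|f^w\|\le|w|$. Define a vector $\mathsf S$ and symmetric matrices $\mathsf C$ and $\mathsf H_0$ by

$$
\langle\mathsf S,w\rangle=\sum_iS_i^Tf_i^w,\qquad
\langle w,\mathsf Cw\rangle=n\mathrm E\{f^{wT}\mathcal I(z_0)f^w\},\qquad
\mathsf H_0=\mathsf C+\Omega_0^{-1}.
$$

The remainder bound, (4.4) and the last part of (A3) give

$$
\nabla U(y)=\mathsf S-\mathsf H_0y+o(\sqrt J)
$$

uniformly on $\{|y|\le M\sqrt J\}$. By (2.3), $cI\preceq\mathsf H_0\preceq I$, and by (4.6), $|\mathsf S|=O(\sqrt J)$. The gradient therefore points inward on the sphere of radius $\varepsilon\sqrt J$ about $\mathsf H_0^{-1}\mathsf S$. Consequently the mode is $\hat y=\mathsf H_0^{-1}\mathsf S+o(\sqrt J)$, and

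$$
U_J=-\kappa_0J+\tfrac12\langle\mathsf S,\mathsf H_0^{-1}\mathsf S\rangle+o(J).
$$

Given the curves, $\langle\mathsf S,\mathsf H_0^{-1}\mathsf S\rangle$ has mean $\mathrm{tr}(\mathsf H_0^{-1}\mathsf C)+o(J)$, by (4.4). It is a quadratic form in the independent centered vectors $S_i$, and its matrix has Frobenius norm $O(\sqrt J)$. Burkholder's inequality, applied once to the diagonal part and twice to the off-diagonal part, bounds its $k$th absolute central moment by $C_kJ^{k/2}$. Since $J$ exceeds a power of $n$, a large fixed $k$ shows that the deviation from the mean is $o(J)$ for all $J$ at once.

Next we identify the spectrum. By (A1), $\tilde Z=\sqrt n\,\Omega_0^{-1/2}Z$ is the image of $(\xi_k)$ under a linear contraction. Hence $\mathrm{Var}(\tilde Z^TV\tilde Z)\le C|V|^2$ for every matrix $V$. By duality,

$$
\big|\mathrm E\big[\{\mathcal I_{ll'}(z_0)-\mathrm E\,\mathcal I_{ll'}(z_0)\}\tilde Z\tilde Z^T\big]\big|\le C.
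$$

Thus $\mathsf C$ is within a bounded Frobenius distance of $(I-\Omega_0^{-1})\otimes\mathrm E\,\mathcal I(z_0)$. With this replacement, $\mathsf H_0$ has eigenvalues $(1+\iota_l\lambda_j)/(1+\lambda_j)=(1+v_{jl})^{-1}$. The Hoffman–Wielandt inequality gives the eigenvalue assertion for $\mathsf H_0$. The same replacement gives

$$
\mathrm{tr}(\mathsf H_0^{-1}\mathsf C)=\sum_{j,l}\frac{\iota_l\lambda_j}{1+\iota_l\lambda_j}+O(\sqrt J).
$$

Finally, (4.4) shows that $\Omega^{1/2}\Omega_0^{-1/2}$ is within $o(1)$ of an orthogonal matrix in operator norm. Hence $\log\det\Omega=\log\det\Omega_0+o(J)$, which proves (4.11). Since $x=\Omega^{1/2}\Omega_0^{-1/2}(y-\hat y)$, (4.12) holds with an orthogonal conjugate $\mathsf H$ of $\mathsf H_0$. ∎

For $0<s\le1$ and $\lambda\ge0$, define

$$
\varphi_s(\lambda)=\frac12\sum_{l=1}^q\Big\{\frac{\iota_l\lambda}{1+\iota_l\lambda}-\log(1+\lambda)+\frac1s\log\Big(1+s\,\frac{(1-\iota_l)\lambda}{1+\iota_l\lambda}\Big)\Big\}.\tag{4.13}
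$$

This is nonincreasing in $s$. Its limit at $s=0$ and its value at $s=1$ are

$$
\varphi_0(\lambda)=\frac12\sum_l\Big\{\frac\lambda{1+\iota_l\lambda}-\log(1+\lambda)\Big\},\qquad
\varphi_1(\lambda)=\frac12\sum_l\Big\{\frac{\iota_l\lambda}{1+\iota_l\lambda}-\log(1+\iota_l\lambda)\Big\}\le0.
$$

**Theorem 1.** *Consider a probit model under (A1)–(A4), with either anchor in (4.1). Uniformly over $\underline J_n\le J\le\bar J_n$,*

$$
\log m_J=\ell_0-\kappa_0J+\sum_j\varphi_1(\lambda_j)+o_P(J),\tag{4.14}
$$

$$
\log\hat m_J=\ell_0-\kappa_0J+\sup_{0<s\le1}\Big\{\sum_j\varphi_s(\lambda_j)-\frac{1-s}s\log G\Big\}+o_P(J).\tag{4.15}
$$

*Proof.* Condition on data satisfying Lemmas 2 and 4 and the bounds (4.7) and (4.8). Each exceptional simulation event below has probability $O(n^{-2})$, so we may take a union over $J$.

*Step 1: Laplace transforms.* By (4.12), $F(x)=\langle x,\mathsf Hx\rangle/2+o(J)$ on every ball of radius $M\sqrt J$. By (4.8), the complement of the ball is negligible when $M$ is large. Hence, for fixed $t\ge0$,

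$$
\log\Big\{(2\pi)^{-D/2}\int e^{-F(x)-t|x|^2/2}dx\Big\}=-\frac12\sum_{j,l}\log\Big(t+\frac1{1+v_{jl}}\Big)+o(J).\tag{4.16}
$$

The same comparison shows that a set with $\mathrm N_D(0,\mathsf H^{-1})$-probability at most $e^{-cJ}$ has posterior probability at most $e^{-c'J}$. Taking $t=0$ in (4.16), and using (4.3) and (4.11), gives (4.14).

Put $Q=|\mu|^2/2$ and $\Lambda(s)=\frac12\sum_{j,l}\log(1+sv_{jl})$. On $[0,1]$, $\Lambda$ is nondecreasing and concave, and its first two derivatives are $O(J)$. For $0\le s<1$ and $t=s/(1-s)$, integrating out $\zeta$ in (3.3) gives the identity

$$
\mathrm Ee^{-t|x|^2/2}=(1+t)^{-D/2}\,\mathrm Ee^{-sQ}.
$$

For $s=1$, evaluating the density of $x$ at zero gives $\mathrm Ee^{-Q}=(2\pi)^{D/2}/\int e^{-F}$. Therefore (4.16) yields

$$
\log\mathrm Ee^{-sQ}=-\Lambda(s)+o(J).\tag{4.17}
$$

By monotonicity, this is uniform over $s\in[0,1]$.

*Step 2: the law of $Q$.* Let $\Psi(s)=\Lambda(s)-s\Lambda'(s)$, which is nondecreasing and vanishes at zero. For every fixed $\varepsilon>0$ and large $n$,

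$$
\mathrm P\{Q>\Lambda'(0)+\varepsilon J\}\le e^{-cJ},\qquad
\mathrm P\{Q\le\Lambda'(s)+\varepsilon J\}\ge e^{-\Psi(s)-\varepsilon J},\quad0\le s\le1.\tag{4.18}
$$

For the first bound, note that $\mathrm{tr}\,\mathsf H^{-1}=D+2\Lambda'(0)+o(J)$. By Step 1, the event $|x|^2>D+2\Lambda'(0)+\varepsilon J$ has exponentially small probability. By (3.3), this event has conditional probability at least $1/3$ whenever $Q>\Lambda'(0)+\varepsilon J$.

For the second bound, first let $s$ lie in a compact subset of $(0,1)$, and tilt the law of $Q$ by $e^{-sQ}$. Chernoff's inequality and (4.17) at $s\pm\eta$ bound the tilted probability of $|Q-\Lambda'(s)|>\varepsilon J/2$ by

$$
2\exp\{-\eta\varepsilon J/2+C\eta^2J+o(J)\}.
$$

This tends to zero when $\eta$ is small. Undoing the tilt gives the claim. Values of $s$ near the endpoints follow because $\Lambda'/J$ and $\Psi/J$ are uniformly Lipschitz.

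*Step 3: the average.* Let $A=G^{-1}\sum_ge^{-Q^{(g)}}$ and

$$
R(s)=\frac{\Lambda(s)-(1-s)\log G}s,\qquad R=\sup_{0<s\le1}R(s).
$$

Then $\Lambda(1)\le R\le\Lambda'(0)$. We show that $-\log A=R+o_P(J)$.

Subadditivity gives $\mathrm EA^s\le G^{1-s}\mathrm Ee^{-sQ}$. By Markov's inequality, $-\log A\ge R(s)-\varepsilon J$ outside an event of probability $e^{-s\varepsilon J+o(J)}$. Restricting the supremum to $s\ge\varepsilon$ lowers it by at most $C\varepsilon J$. This proves the lower bound.

For the upper bound, there are two cases. If $\log G\le2\varepsilon J$, put $s=0$, keep only the first draw, and use the first bound in (4.18). Otherwise, let $s$ be the largest point of $[0,1]$ with $\Psi(s)\le\log G-2\varepsilon J$. The probability $p_*$ of the second event in (4.18) then satisfies $Gp_*\ge e^{\varepsilon J}$. By Lemma 1(a), at least a fraction $p_*/2$ of the draws fall in that event, except with probability $n^Ce^{-\varepsilon J}$. In both cases,

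$$
-\log A\le\Psi(s)+\Lambda'(s)+3\varepsilon J.
$$

If $s=1$, the right side is $R(1)+3\varepsilon J$. If $s<1$, then $\Psi(s)\le\log G\le\Psi(s)+2\varepsilon J$. With $s'=\max(s,\sqrt\varepsilon)$,

$$
R(s')=\log G+\Lambda'(s')+\frac{\Psi(s')-\log G}{s'}\ge\Psi(s)+\Lambda'(s)-C\sqrt\varepsilon J.
$$

Since $\varepsilon$ is arbitrary, the upper bound follows. By (4.3) and (4.11), this proves (4.15) when the anchor is the mode.

*Step 4: the average as anchor.* By Lemma 1(b),

$$
\mathsf Hx^*=\frac{x^{(1)}-x^{(G+1)}}G+\bar\zeta-\frac1G\sum_g\{\nabla F(x^{(g)})-\mathsf Hx^{(g)}\},
$$

where $\bar\zeta$ is sub-Gaussian with proxy $2/G$. Take $L_k$ norms with $k=\lceil2\log n\rceil$. The first two terms are $O(\sqrt{J/G})$. Each summand in the last term is $o(\sqrt J)$ on $\{|x|\le M\sqrt J\}$ and at most $2|x|$ elsewhere. The complement of this ball has probability at most $e^{-J}$ for large $M$. By (4.10), the summand has $L_k$ norm $o(\sqrt J)$. Since $G\to\infty$, we obtain $|x^*|=o(\sqrt J)$ with probability $1-O(n^{-2})$.

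Now $F(x^*)=o(J)$. Moving the anchor from $0$ to $x^*$ changes each term with $|\mu^{(g)}|\le M\sqrt J$ by a factor $e^{o(J)}$. The other terms are at most $e^{-M^2J/4}$ for both anchors. They are negligible for large $M$, because $R=O(J)$. ∎

**Remark 2.** If $\log G=o(J)$, Theorem 1 shows that $\log\hat m_J$ is too large by

$$
\tfrac12\sum_{j,l}\{v_{jl}-\log(1+v_{jl})\}+o_P(J).
$$

The leading error term vanishes exactly when $\log G\ge\Psi(1)$. This corresponds to the Kullback–Leibler sample size of Chatterjee and Diaconis (2018).

## 5. Posterior Contraction Rate

A random distribution $\Pi_n$ contracts at the rate $t_n$ if $\Pi_n\{d(\pi,\pi_0)>M_nt_n\}\to0$ in probability for every $M_n\to\infty$. The probability refers to both the data and the simulation.

### 5.1 Multinomial Probit Models

Define

$$
h_s(y)=\int\varphi_s(yt)\,d\nu(t),\qquad0\le s\le1,\quad y\ge0,\tag{5.1}
$$

$$
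\kappa^*=\max_{y\ge0}h_0(y),\qquad
b^*=\sup_{0\le s<1,\ u>0}\frac{su}{1-s}\{h_s(u^{-a})-\kappa\},\tag{5.2}
$$

with $b^*=0$ when $\kappa=\infty$. The function $h$ is jointly continuous and nonincreasing in $s$. It satisfies $h_s(0)=0$, $h_1\le0$, and $h_0(y)\to-\infty$ as $y\to\infty$. The set $\{h\ge\kappa\}$ is therefore compact and avoids both $s=1$ and $y=0$. It follows that $b^*$ is finite, and that $b^*>0$ if and only if $\kappa<\kappa^*$.

**Theorem 2.** *Consider a probit model under (A1)–(A4), with either anchor in (4.1).*

*(i) The exact posterior contracts at the rate $\epsilon_n=(\log n/n)^{r/(2r+1)}$.*

*(ii) If $\kappa>\kappa^*$, or if $\liminf n^{-1/a}\log G>b^*$, then $\hat\Pi$ contracts at the rate $\epsilon_n$.*

*(iii) If $\kappa<\kappa^*$ and $\limsup n^{-1/a}\log G<b^*$, then, for some constant $M$ and with $\delta_n=n^{-(a-1)/(2a)}$,*

$$
\hat\Pi\Big\{\frac{n^{1/a}}M\le J\le Mn^{1/a},\quad\frac{\delta_n}M\le d(\pi,\pi_0)\le M\delta_n\Big\}\to1
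$$

*in probability. In particular, the total variation distance between $\hat\Pi$ and $\Pi$ tends to one.*

*Proof.* All statements below hold with high probability.

*Small dimensions.* By (A2), there are $t_0>0$ and $J_0$ such that at least half of the eigenvalues of $J^a\Gamma_J$ exceed $t_0$ when $J\ge J_0$. Hence, by (4.4),

$$
\log\det\Omega\ge\tfrac J2\log(1+t_0\eta^{-a}/2),\qquad J_0\le J\le\eta L_n.
$$

For a sufficiently small fixed $\eta$, Lemma 3 therefore gives

$$
\max(\log m_J,\log\hat m_J)-\ell_0\le C\log n-J-c\|\hat\Delta_J\|^2,\qquad J\le\eta L_n.\tag{5.3}
$$

Since $\log\det\Omega\le CJ\log n$, Lemma 3 and (A4) also give

$$
\log p(J_n)+\min(\log m_{J_n},\log\hat m_{J_n})-\ell_0\ge-Cn\epsilon_n^2.\tag{5.4}
$$

By (4.10), outside a set of $\Pi_J$-probability $n^{-2}$,

$$
\sqrt n\,\rho(\beta,\beta_0)\le\|\hat\Delta_J\|+2|x|\le\|\hat\Delta_J\|+C\sqrt{J+\log n}.\tag{5.5}
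$$

By (5.3) and (5.4), the small models with $J+\|\hat\Delta_J\|^2>Mn\epsilon_n^2$ have vanishing total weight when $M$ is large. By (5.5) and (2.4), the other small models contract at the rate $\epsilon_n$. Since $n\epsilon_n^2=o(L_n)$, parts (i) and (ii) follow if every model with $J>\eta L_n$ has unnormalized weight at most $e^{\ell_0-cJ}$.

*Large dimensions.* If $\kappa=\infty$, this bound follows from (4.7) and (4.9). Let $\kappa<\infty$, and write $u=J/L_n$ and $b_n=\log G/L_n$. The $\lambda_j$ are $u^{-a}$ times the eigenvalues of $J^a\Gamma_J$. Also $|\varphi_s(\lambda)|\le C+C\log(1+\lambda)$. The convergence and uniform integrability in (A2) give

$$
J^{-1}\sum_j\varphi_s(\lambda_j)=h_s(u^{-a})+o(1),
$$

uniformly over $s\in[0,1]$ and $u\ge\eta$. By Theorem 1,

$$
\frac{\log\{p(J)\hat m_J\}-\ell_0}J=\sup_{0<s\le1}\Big\{h_s(u^{-a})-\kappa-\frac{(1-s)b_n}{su}\Big\}+o(1).\tag{5.6}
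$$

For $m_J$, the corresponding expression is $h_1(u^{-a})-\kappa+o(1)\le-\kappa+o(1)$. This proves (i). If $\kappa>\kappa^*$, then (5.6) is at most $\kappa^*-\kappa+o(1)$, which proves the first case of (ii).

For the second case, choose $b$ with $b^*<b<\liminf b_n$, and replace $b_n$ by $b$. By (5.2), the expression in braces is negative at every $(s,u)$. It is at most $-\kappa/2$ for large $u$, and it tends to $-\infty$ as $s\to0$, uniformly for bounded $u$. By compactness it is bounded away from zero. This completes (ii).

*Failure of adaptation.* Under the conditions of (iii), there are $s\in(0,1)$ and $u>0$ at which the expression in braces eventually exceeds a positive constant. We may take $\eta<u$. Then some model has unnormalized weight at least $e^{\ell_0+cL_n}$. By (5.3) and (5.6), the models with $J<\eta L_n$ or $J>ML_n$ have total unnormalized weight at most $n^Ce^{\ell_0}$, for large $M$. Thus $\hat\Pi$ concentrates on $\eta L_n\le J\le ML_n$.

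In this range, (4.7) gives $\|\hat\Delta_J\|^2\le CJ$. By (5.5), $\rho\le C\delta_n$ with $\Pi_J$-probability at least $1-n^{-2}$.

For the lower bound, write $n\rho^2=\|\hat\Delta_J+x^T\Omega^{-1/2}Z\|^2$. By (4.4), the eigenvalues of the quadratic part are at least $\lambda_j/\{2(1+\lambda_j)\}$. At least half of these numbers exceed a positive constant. Since $\mathsf H^{-1}\succeq I$, Anderson's inequality bounds the $\mathrm N_D(0,\mathsf H^{-1})$-probability of $\{n\rho^2\le\varepsilon J\}$ by

$$
\mathrm P\big(c\chi^2_{\lfloor J/2\rfloor}\le\varepsilon J\big).
$$

This is exponentially small in $J$ for small $\varepsilon$. By Step 1 of Theorem 1, so is the posterior probability. Hence $\rho\asymp\delta_n$ with $\hat\Pi$-probability tending to one, and (2.4) completes the proof. ∎

**Remark 3.** With the mode as anchor, part (iii) and the first case of (ii) hold for any draws $\mathbf W^{(g)}$ that have the posterior as their marginal law. Indeed, (4.9) and the lower bound in Step 3 of Theorem 1 use only marginals. The only further upper bound needed is

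$$
-\log A\le G^{-1}\sum_gQ^{(g)}\le\Lambda'(0)+o_P(J).
$$

It follows by taking $L_k$ norms, with $k=\lceil2\log n\rceil$, and using (4.10) and the first part of (4.18). Thus the failure also occurs with independent exact draws, and with the coordinatewise update of the latent vectors that Li and Ghosal use in the unordered model.

**Remark 4.** Theorem 2 leaves open the boundary case in which $\kappa\le\kappa^*$ and $n^{-1/a}\log G\to b^*$. We have also not analyzed the additional Metropolis–Hastings factor that arises when the cut-points are unknown.

### 5.2 Multinomial Probit Models with a Random Anchor

Choose $g$ uniformly from $\{1,\dots,G\}$, and draw a fresh $\theta^\dagger$ from $p_J(\cdot\mid\mathbf W^{(g)})$. Let $\tilde m_J$ be (4.1) with $\theta^*=\theta^\dagger$. Let $\tilde\Pi$ be (1.1) with these estimates. The change costs one additional normal draw per model.

**Theorem 3.** *Consider a probit model, with any $G\ge1$ and any draws $\mathbf W^{(g)}$ that have the posterior as their marginal law.*

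*(a) For any data, with expectations taken over the simulation,*

$$
\mathrm E\,\tilde m_J=m_J,\qquad\mathrm E\,|\log(\tilde m_J/m_J)|\le2+\tfrac q2\log\det\Omega.
$$

*(b) Under (A1)–(A4), $\tilde\Pi$ contracts at the rate $\epsilon_n$.*

*(c) Let the law of $X$ be arbitrary, subject to $\mathrm{tr}\,\Gamma_J\le CJ^C$. Suppose that $\rho(\theta_J^{\circ T}\psi_J,\beta_0)\le CJ^{-r}$ for some $r>0$ and matrices with $|\theta_J^\circ|^2\le CJ$. If $p$ satisfies the conditions in (A4) and $\bar J_n\ge J_n$, then $\tilde\Pi$ contracts at the rate $\epsilon_n\sqrt{\log n}$.*

With $r$ equal to the smoothness $\alpha$, the rate in (c) is the one that Li and Ghosal obtained for the exact posterior with a geometric prior.

*Proof.* (a) Given the latent draws, $\theta^\dagger$ has the positive density $\hat p_J$. Integrating (4.1) against this density proves unbiasedness. Moreover, $\mathrm E\log(m_J/\tilde m_J)$ is the expected Kullback–Leibler divergence $\mathrm{KL}(\hat p_J,\Pi_J)$. By convexity, this is at most the posterior mutual information between $\theta$ and $\mathbf W$.

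The posterior covariance of $\theta$ is at most $I$, by the Brascamp–Lieb inequality. Its entropy is therefore at most that of $\mathrm N_D(0,I)$. Given $\mathbf W$, the law of $\theta$ is normal with covariance $\Omega^{-1}$ in each column. Hence the mutual information is at most $\frac q2\log\det\Omega$. The bound $\mathrm E\log_+(\tilde m_J/m_J)\le1$ completes (a).

For (b) and (c), let $M_n\to\infty$, as slowly as we please, and put $A_n=M_nn\epsilon_n^2$. By (3.2) and (4.3), $\log m_J\ge\ell_0+T_J$. With $\Delta=\theta_J^{\circ T}Z-z_0$, property (2.2) gives

$$
\ell(\theta_J^\circ)-\ell_0\ge\sum_iS_i^T\Delta_i-\tfrac12\sum_i|\Delta_i|^2.
$$

The first sum is centered, with variance at most $CnJ^{-2r}$. The second has mean at most $CnJ^{-2r}$. Also, $\log\det\Omega\le J\log(1+|\mathbf Z|^2)=O_P(J\log n)$ at $J=J_n$. Part (a) now gives

$$
\log\{p(J_n)\tilde m_{J_n}\}\ge\ell_0-O_P(n\epsilon_n^2).\tag{5.7}
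$$

Suppose that sets $B_J$, which may depend on the data, satisfy

$$
\sum_Jp(J)m_J\Pi_J(B_J)\le e^{\ell_0-cA_n}\tag{5.8}
$$

with high probability. By unbiasedness and Markov's inequality, (5.8) also holds for $\tilde m_J$, with $c/2$ in place of $c$. By (5.7), these sets have vanishing $\tilde\Pi$-probability.

(b) Let $B_J$ be the whole of model $J$ when $J+\|\hat\Delta_J\|^2>A_n$, and let it be empty otherwise. The proof of Theorem 2(i) gives (5.8). The remaining models are handled by (5.5).

(c) Let $B_J=\{d>M_n\epsilon_n\sqrt{\log n}\}$. The sieve $\{J\le A_n,\ |\theta|^2\le4qA_n\}$ has a complement of prior mass at most $e^{-cA_n}$. By comparison with the normal latent variables, the Hellinger distance between two laws of $(X,Y)$ is at most a constant times their prediction distance. The sieve is therefore covered by $\exp(CA_n\log n)$ Hellinger balls of radius $1/n$.

A ball at Hellinger distance at least $t\gg1/n$ from the truth can be tested with both error probabilities at most $e^{-cnt^2}$ (Ghosal, Ghosh and van der Vaart, 2000, Section 7). Since $d$ is at most twice the Hellinger distance, we may take $nt^2\asymp M_nA_n\log n$. The maximum of these tests rejects with probability tending to zero. On its acceptance region, the expectation of $e^{-\ell_0}$ times the left side of (5.8) is at most $e^{-cnt^2}+e^{-cA_n}$. Markov's inequality gives (5.8). ∎

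### 5.3 Multinomial Logistic Model

For the logistic model, Li and Ghosal use the estimate of Chib and Jeliazkov (2001) and leave the proposal unspecified. We consider a stationary random-walk Metropolis chain that updates all coefficients together. Its proposal is $\mathrm N_D(x,\sigma^2I/D)$ for a fixed $\sigma>0$, which is the usual scaling (Roberts, Gelman and Gilks, 1997). The anchor is the mode.

A move to the mode is always accepted. A proposal $x'$ from the mode is accepted with probability $e^{-F(x')}$. With $G$ draws $x^{(g)}$ from the chain and $G$ proposals $x'^{(g)}$ from the mode, the estimate is

$$
\log\hat m_J=\ell_0+T_J+\frac D2\log\frac{\sigma^2}D-\log\Big\{\frac1G\sum_ge^{-D|x^{(g)}|^2/(2\sigma^2)}\Big\}+\log\Big\{\frac1G\sum_ge^{-F(x'^{(g)})}\Big\}.\tag{5.9}
$$

**Theorem 4.** *Consider the logistic model under (A1)–(A4), with the estimate (5.9) and $\log G=O(\bar J_n)$. Then $\hat\Pi(J\ge\eta\bar J_n)\to1$ in probability for some $\eta>0$.*

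Thus the length of the list of models determines the order of the selected dimension, even under a Poisson prior.

*Proof.* Jensen's inequality, (4.7) and (4.10) give $\log\hat m_J-\ell_0\le CJ(J+\log n)$ for all $J\le\bar J_n$, with high probability.

Now take $J=\bar J_n$. The posterior density of $x$ is at most $(2\pi)^{-D/2}$, so $\Pi_J(|x|^2\le\varepsilon D)\le(e\varepsilon)^{D/2}$. For small fixed $\varepsilon$, a union bound shows that all $G$ draws satisfy $|x^{(g)}|^2>\varepsilon D$ with high probability. The last term of (5.9) is at least $-(2G)^{-1}\sum_g|x'^{(g)}|^2=-O_P(1)$. By (4.7) and (A4),

$$
\log\{p(\bar J_n)\hat m_{\bar J_n}\}-\ell_0\ge c\bar J_n^2-C\bar J_n\log n.
$$

For small $\eta$, this weight dominates the total weight of the models with $J<\eta\bar J_n$. ∎

## 6. Application

We return to the probit models and first relate $\kappa^*$ to the Bayes error

$$
e_0=\mathrm E\{1-\max_kH_k(z_0)\}.
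$$

By Hölder's inequality, $|\nabla H_k|^2\le C\min(H_k,1-H_k)^{3/2}$. Since the largest $H_k$ is at least $1/K$, we get $\mathrm{tr}\,\mathcal I(z)\le C\{1-\max_kH_k(z)\}^{1/2}$. Hence $\sum_l\iota_l\le C\sqrt{e_0}$, where $C$ depends only on $K$ and $q$.

Next, $h_0\le\frac12\sum_l\iota_l^{-1}$. Evaluating $h_0$ at $y=M/\min_l\iota_l$, and taking $M$ large, shows that

$$
\kappa^*\sim\frac12\sum_l\iota_l^{-1}\to\infty\qquad\text{as }e_0\to0,\tag{6.1}
$$

for fixed $\nu$. Rescaling $\nu$ does not change $\kappa^*$, so $\kappa^*$ does not depend on a common scale factor in the prior of the coefficients.

### 6.1 Principal Component Basis

Suppose that (A1) holds and the covariance eigenvalues of $X$ are asymptotic to a positive multiple of $j^{-a}$. Let $\psi_J$ be $\tau$ times the first $J$ eigenfunctions. Then (A2) holds, with $\nu$ the law of a multiple of $V^{-a}$ for $V$ uniform on $(0,1)$.

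If the coefficients of $\beta_0$ satisfy $\sum_jj^{2\alpha}|\beta_{0j}|^2<\infty$ for some $\alpha>0$, then truncation gives (A3) with $r=\alpha+a/2$ and $\kappa_0=0$. Thus

$$
\epsilon_n^2=(\log n/n)^{(2\alpha+a)/(2\alpha+a+1)}.
$$

Up to the logarithm, this is the rate that Cai and Yuan (2012) found to be minimax for prediction in the linear model.

For every geometric prior, (6.1) gives $\kappa<\kappa^*$ once the Bayes error is small enough. Every polynomial run length then gives the rate $n^{-(a-1)/(2a)}$. In the unordered model, a small Bayes error is obtained by scaling up any $\beta_0$ for which ties have probability zero. With uniformly distributed scores, trigonometric eigenfunctions and a trigonometric polynomial $\beta_0$, the curves are bounded and the assumptions of Theorem 3 of Li and Ghosal hold. Since $a$ can be arbitrarily close to 1, those assumptions guarantee no fixed polynomial rate for $\hat\Pi$ with polynomial run lengths and a list of models as in (A4).

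For a numerical illustration, take $K=2$ and Brownian motion, so that $a=2$ and $q=1$. Then

$$
\kappa^*\ge\frac12\int_0^1\Big\{\frac1{\iota(1+v^2)}-\log\Big(1+\frac1{\iota v^2}\Big)\Big\}dv
\ge\frac12\Big\{\frac\pi{4\iota}-\log\Big(1+\frac1\iota\Big)-2\Big\}.
$$

This exceeds $\log2$ when $\iota\le1/7$. If $z_0$ has standard deviation $\sigma_0$, then $e_0=\pi^{-1}\arctan(1/\sigma_0)$. Bounding the density of $z_0$ by its maximum, and using the numerical value $\int\mathcal I(z)\,dz\approx1.81$, gives $\iota\le0.73\tan(\pi e_0)$. So $e_0\le0.06$ suffices for the geometric prior with parameter $1/2$.

### 6.2 B-spline Basis

Let $X$ be Brownian motion. Let $\psi_J=\tau(B_1,\dots,B_J)^T$, where the $B_j$ are B-splines of fixed order $m$ with equally spaced knots. Suppose that $\beta_0$ is Hölder smooth of order $0<\alpha\le m$. We show that (A2) and (A3) hold with

$$
a=3,\qquad r=\alpha+1,\qquad\kappa_0=\|\beta_0\|_2^2/(2\tau^2).\tag{6.2}
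$$

We use the standard approximation bounds for splines and the stability property $\|\sum_jw_jB_j\|_2^2\asymp|w|^2/J$ (Schumaker, 2007).

The covariance eigenvalues of Brownian motion are of order $j^{-2}$. By stability, the $j$th eigenvalue of $J^3\Gamma_J$ is at most $C(J/j)^2$. This gives the moment bound in (A2).

Let $h\sim1/J$ be the knot spacing. Apart from a bounded number of boundary terms, $h^{-3/2}(Z_j-Z_{j-1})$ is a stationary, finitely dependent sequence whose law does not depend on $J$. The symbol $f$ of its covariance is a nonzero, nonnegative trigonometric polynomial. Let $\mathsf D$ be the invertible first difference matrix. Then $\mathsf D(h^{-3}\Gamma_J-tI)\mathsf D^T$ differs by a matrix of bounded rank from the circulant matrix with symbol $f(\omega)-t(2-2\cos\omega)$. By Sylvester's law of inertia, $\nu_J$ converges to the law of $f(\omega)/(2-2\cos\omega)$, with $\omega$ uniform on $(0,2\pi)$. This proves (A2).

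For (A3), we treat each coordinate of $\beta_0$ separately. Let $\theta_J^{\circ T}\psi_J$ be its $L_2$ projection on the splines. For any $u\in L_2$,

$$
\Big\{\mathrm E\Big(\int uX\Big)^2\Big\}^{1/2}=\sup\Big\{\int ug:\ g(0)=0,\ \|g'\|_2\le1\Big\}.\tag{6.3}
$$

The projection error has $L_2$ norm $O(J^{-\alpha})$ and is orthogonal to the splines. Each $g$ in (6.3) is within $C/J$ of a spline. Hence $r=\alpha+1$.

Next choose a smooth $g$ with $g(0)=0$ and $\|g-\beta_0\|_2\le\varepsilon$, and put $w_j=J\int gB_j$. Then $|w|^2/J\to\|g\|_2^2$, and $\sum_jw_jB_j\to g$ in $L_2$. By stability, $|\tau\theta_J^\circ-w|\le C\varepsilon\sqrt J$ for large $J$. This gives the value of $\kappa_0$. By (6.3), $|w^T\theta|\le J\tau^{-1}\|g'\|_2(\theta^T\Gamma_J\theta)^{1/2}$ for every $\theta$. Therefore

$$
w^T(I+n\Gamma_J)^{-1}w=O(J^2/n)=o(J).
$$

Letting $\varepsilon\to0$ gives the last part of (A3), and (6.2) is proved.

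Now take a geometric prior on $J$ and $\tau\ge\|\beta_0\|_2$, so that $\kappa\le\kappa_1+1/2$. By (6.1), $\kappa<\kappa^*$ whenever the Bayes error is below a constant depending only on $K$, $q$, $m$ and $\kappa_1$. The exact posterior then contracts at the rate $(\log n/n)^{(\alpha+1)/(2\alpha+3)}$. The posterior computed by Chib's method contracts at exactly the rate $n^{-1/3}$ as long as $\limsup n^{-1/3}\log G<b^*$. With the random anchor of Theorem 3, one draw per model gives the rate of the exact posterior.
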